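\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Screening Is Not Free: Memory--Sample Tradeoffs\\ for Sparse Action Discovery in Gaussian Logs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent with $M$ tools may depend on only $k$ of them. Majumdar modeled the search for these tools as recovery of the nonzero rows of a linear reward model with $d$-dimensional states, and suggested screening or hashing to make greedy recovery scale. We determine how many samples any such saving in memory must cost.

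We assume standard Gaussian states and noise, uniformly logged actions, and $k\le M/2$ relevant rows of norm at least $b$. For algorithms with $p\le M$ passes and $s$ bits, enough for a constant number of words per relevant action, we characterize the sample complexity up to logarithmic factors, for all $b$ and $d$.

For fixed $b$, polynomially bounded $d$ and $ps=M^{o(1)}$, the answer is a power of $M$ strictly between $M$ and $M^2$, which we compute exactly. At $b=1$ the exponent rises from $(5-\sqrt5)/2$ to $3/2$ as $d/\log M$ goes from $0$ to $\infty$. For sufficiently weak signals, the sample size decreases as $1/(ps)$ until $ps=M$ and then as $1/\sqrt{ps}$ until $ps=Md$. In that regime the best sample size requires $ps$ to be about the size of the dense model, even when $k=1$.
\end{abstract}

\section{Introduction}

Language-model agents are connected to large libraries of tools, and every call leaves a record: a state, an action and a reward. A natural use of the resulting log is to find the few tools that affect the reward and to drop the others.

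Majumdar \cite{maj} formalized this task as \emph{sparse action discovery}. Rewards are linear in a $d$-dimensional state, and only $k$ of the $M$ actions have a nonzero parameter. His greedy method, Contextual Block-OMP, ranks actions by the norms of the block scores $\sum_{t:a_t=j}r_tz_t$. Its guarantee assumes about $d\log M$ records of each relevant action. A log that treats all actions alike provides this coverage after about $Md\log M$ records.

The scores occupy $Md$ numbers, while the answer occupies $k$. Section~3.5 of \cite{maj} proposes screening or hashing for large $M$, on the condition that no relevant action is lost. We ask how long the log must be for this condition to hold. To cover every implementation, we allow any algorithm that reads the log $p$ times with $s$ bits of memory. The answer depends on the \emph{budget per action} $\sigma=ps/M$.

Our results assume standard Gaussian states and noise, as in the lower bounds of \cite[Section~5]{maj}, together with uniform logging and $k\le M/2$ rows of norm at least $b$. The upper bounds also need $p\le M$ and room for a constant multiple of $k$ words. The contributions are these.
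\begin{itemize}
\item We show that, up to logarithmic factors, the sample complexity is
\begin{equation}\label{eq:Phi}
\Phi=M\cdot\min\left\{\frac{d}{\bar b^2\min\{\sigma,\sqrt\sigma,\sqrt d\}},\ \frac{1}{\bar b^4\,\beta(\sigma)}\right\},\qquad \bar b=\min\{b,1\}.
\end{equation}
Here $\beta(\sigma)$ is the best power of a level-$\sigma$ test of relevance that sees \emph{one} record (Theorem~\ref{thm:main}).
\item For fixed $b$ and polynomially bounded $d$, we compute the exponent of $M$. It varies continuously with the signal strength, the memory exponent and $d/\log M$ (Theorem~\ref{thm:exp}).
\item We attain \eqref{eq:Phi} with two procedures. One sketches the greedy scores. The other ignores an action until it produces an unusual record.
\end{itemize}

The closest lower bounds are those for locating a hidden signal with little memory or communication \cite{shamir,sd,bgmnw,ds}; see \cite{ghps} for recent results on planted structures. Dagan and Shamir \cite{ds} bound the product of samples, memory and passes when likelihood ratios are uniformly close to one. Our Theorem~\ref{thm:weak} is a bound of this kind. The other two regimes obey different laws. For fixed $b$, rare records carry the information, and the optimal sample size is polynomially below the $M^2/(ps)$ that a product tradeoff would suggest. For weak signals and $\sigma>1$, memory enters through its square root.

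A square-root law is known for testing one Gaussian mean with simultaneous messages \cite{act,svz}. For testing a discrete distribution, there are lower bounds for sequential protocols \cite{aclst} and multi-pass streams \cite{ll}. Here we need a square-root law that survives repeated passes and lets the algorithm move its memory freely among $M$ actions. Theorem~\ref{thm:sqrt} provides it. With unlimited memory, \eqref{eq:Phi} reduces to $M$ times the classical detection rate in regression \cite{itv}. The scale $M\sqrt d$ also appears in policy value estimation \cite{kvb}.

\subsection{Interpretation in Agentic Systems}

\paragraph{Log.} Records arrive with the tools interleaved. The pruning procedure does not choose which tool is called.

\paragraph{Memory.} The $s$ bits hold everything carried from one record to the next, including counters, hash tables, shortlists and stored records.

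\paragraph{Passes.} A greedy method that rescans the log once per iteration has $p=k$. A monitor of live traffic has $p=1$.

\section{Problem Formulation}

\subsection{Reward and Data Collection Model}

The log consists of $T$ records $(z_t,a_t,r_t)$ with $a_t\in\mathcal A=\{1,\dots,M\}$ and
\[
r_t=\ip{W^\star_{a_t}}{z_t}+\varepsilon_t,\qquad W^\star\in\R^{M\times d}.
\]

\begin{assumption}[Gaussian log]\label{as:log}
The variables $z_t\sim\mathcal N(0,I_d)$, $\varepsilon_t\sim\mathcal N(0,1)$ and $a_t\sim\mathrm{Unif}(\mathcal A)$ are all independent.
\end{assumption}

\begin{assumption}[Row sparsity]\label{as:sparse}
We have $M\ge4$ and $1\le k\le M/2$. There is a set $S^\star$ of size $k$ with $\|W^\star_j\|\ge b>0$ for $j\in S^\star$ and $W^\star_j=0$ otherwise.
\end{assumption}

\subsection{Memory Model and Objective}

An $(s,p)$-algorithm, with $s,p\ge1$, reads the log in order $p$ times and keeps a state in $\{0,1\}^s$. Each update is an arbitrary measurable function of the state, the current record, its position, the pass number and a random seed. The output $\widehat S$ is a function of the final state and the seed. The parameters $M,k,d,b$ are known.

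Let $T^\star$ be the least $T$ for which some $(s,p)$-algorithm has $\PP(\widehat S=S^\star)\ge2/3$ for every $W^\star$ satisfying Assumption~\ref{as:sparse}. Throughout,
\[
\sigma=ps/M,\qquad \bar b=\min\{b,1\},\qquad \Lambda=\log(Md/\bar b).
\]
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive universal constants that may change from line to line.

\subsection{The Power of One Record}

Let $\theta$ be uniform on the sphere of radius $b$. The likelihood ratio of one record with row $\theta$ against one with row $0$, averaged over $\theta$, is
\[
\bar L(z,r)=\E_\theta\, e^{r\ip\theta z-\ip\theta z^2/2}=\E_\theta\big[e^{-\ip\theta z^2/2}\cosh(r\ip\theta z)\big].
\]
With $(z,r)$ standard Gaussian, define
\[
\beta(\alpha)=\sup\big\{\E[\psi\bar L]:\ 0\le\psi(z,r)\le1,\ \E\psi\le\alpha\big\}.
\]
This function is concave and nondecreasing, with $\min\{\alpha,1\}\le\beta(\alpha)\le1$.

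The ratio $\bar L$ depends only on $(\|z\|,|r|)$ and increases with $|r|$. By the Neyman--Pearson lemma, an optimal test therefore has the form $\psi_\alpha=\one\{|r|\ge t_\alpha(\|z\|)\}$. It fires with probability at least $\beta(\alpha)$ under \emph{every} row of norm at least $b$, because it is rotation invariant and $\PP(|x+\varepsilon|\ge t)$ increases with $|x|$.

\section{Action Discovery with Bounded Memory}

\subsection{Motivation}

An algorithm that cannot store every score may shorten the scores, or it may follow only a few actions at a time. We give one procedure of each kind.

Both split $\mathcal A$ into $p$ groups of size at most $G=\lceil M/p\rceil$ and treat one group per pass. Both output the list of accepted actions. A \emph{word} has $O(\Lambda)$ bits, and $s'=\lfloor cs/\Lambda\rfloor$. A \emph{window} is a run of $2nM$ consecutive records. A test of an action uses its first $n$ records in a window, and $V=\sum r_t^2$ over those records. Put $\lambda=C\log M$.

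\subsection{Sketched Block Scores}

Divide the $d$ coordinates into $m\le d$ nonempty sets of size at most $2d/m$, and give the coordinates four-wise independent random signs. Let the rows of $\Gamma\in\R^{m\times d}$ be the normalized signed indicators of these sets, so that $\Gamma\Gamma^\top=I_m$. The sign sketch comes from \cite{ams}, and random projection for detection is used in \cite{act,svz}.

\medskip\noindent\textbf{Algorithm A: Sketched Scores}
\begin{enumerate}
\item If $s'\ge3G$, set $m=\min\{d,\lfloor s'/G\rfloor-2\}$ and treat the group as one batch. Otherwise set $m=1$ and use batches of $\lfloor s'/3\rfloor$ actions. Set $n=\lceil Cd\lambda/(\bar b^2\sqrt m)\rceil$.
\item For each batch, draw $\Gamma$ and read a new window. For each action in the batch, accumulate $V$ and $v=\sum r_t\Gamma z_t$. Accept the action if
\[
\|v\|^2\ge(m+2\sqrt{m\lambda}+2\lambda+1)V.
\]
\item Perform step 2 a total of $\lceil C\log M\rceil$ times.
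\end{enumerate}

\subsection{Triggered Screening}

The second procedure resembles sample-and-hold monitoring \cite{ev}, with a likelihood ratio test deciding what to hold. It has $s'+k$ slots of $O(1)$ words each.

\medskip\noindent\textbf{Algorithm B: Triggered Screening}
\begin{enumerate}
\item Set $\alpha=\min\{1,s'/(4G)\}$ and $n=\lceil C\lambda/\bar b^4\rceil$.
\item Empty the slots and read $M$ records. Whenever $a_t$ is in the group and $\psi_\alpha(z_t,r_t)=1$, give $a_t$ a slot, unless it has one or none is free.
\item Read a window. Accept each held action with $V\ge n(1+\bar b^2/2)$.
\item Perform steps 2--3 a total of $\lceil C\log M/\beta(\alpha)\rceil$ times.
\end{enumerate}

\section{Theoretical Guarantees}

This section states the characterization, proves its upper half, and evaluates it at fixed signal strength. Section~\ref{sec:lower} proves the lower half.

\subsection{Auxiliary bounds}

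We use two standard facts. First \cite{lm}, each of the events
\begin{equation}\label{eq:lm}
\chi^2_m>m+2\sqrt{mx}+2x,\qquad \chi^2_m<m-2\sqrt{mx}
\end{equation}
has probability at most $e^{-x}$. Second \cite{dsz}, an $n\times d$ standard Gaussian matrix $Z$ satisfies
\begin{equation}\label{eq:op}
\PP(\|Z\|_{\rm op}>\sqrt n+\sqrt d+x)\le e^{-x^2/2}\qquad(x>0).
\end{equation}

\subsection{Theorem 1: The memory--sample tradeoff}

\begin{theorem}[Sample complexity with bounded memory]\label{thm:main}
Let Assumptions~\ref{as:log}--\ref{as:sparse} hold and define $\Phi$ by \eqref{eq:Phi}. For all $s,p\ge1$,
\[
T^\star\ge c\,\Phi/\Lambda^{6}.
\]
If also $p\le M$ and $s\ge C_0k\Lambda$, where $C_0$ is a universal constant, then $T^\star\le C\Lambda^3\Phi$.
\end{theorem}

\subsubsection*{Proof of the upper bound in Theorem~\ref{thm:main}}

The hypotheses give $G\le2M/p$ and $s'\ge3$, and leave room for the output list and the $k$ extra slots. A window contains $n$ records of a given action except with probability $e^{-n/4}$.

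\paragraph{Step 1: One sketched test.}
For a zero row, $\|v\|^2/V\sim\chi^2_m$. By \eqref{eq:lm}, the action is accepted with probability at most $e^{-\lambda}$.

Consider a row $\theta$ with $\|\theta\|\ge b$. Four-wise independence gives
\[
\E\|\Gamma\theta\|^2\ge m\|\theta\|^2/(2d),\qquad \E\|\Gamma\theta\|^4\le3(\E\|\Gamma\theta\|^2)^2 .
\]
By the Paley--Zygmund inequality, $\|\Gamma\theta\|^2\ge m\|\theta\|^2/(4d)$ with probability at least $1/12$. Fix such a $\Gamma$ and write $\tau=1+\|\theta\|^2$. Given the rewards,
\[
v/\sqrt V\sim\mathcal N\big(\sqrt V\,\Gamma\theta/\tau,\ I_m-\Gamma\theta(\Gamma\theta)^\top/\tau\big).
\]
Thus $\|v\|^2/V$ is a $\chi^2_{m-1}$ variable plus the square of a Gaussian with variance at most one. Except with probability $e^{-cn}$, we have $V\ge n\tau/2$. The squared mean of that Gaussian is then at least $nm\bar b^2/(16d)\ge C\sqrt m\,\lambda$. By \eqref{eq:lm}, the action is accepted with probability $1-Ce^{-\lambda}$.

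\paragraph{Step 2: Cost of Algorithm A.}
With probability at least $0.9$, no zero row is accepted, and every relevant action meets a good $\Gamma$ and is accepted. If $s'\ge3G$, there is one batch and $m\ge c\min\{d,\sigma/\Lambda\}$. Otherwise there are at most $C\Lambda/\sigma$ batches. In both cases the log length needed is at most
\[
C\Lambda^3Md\big/\big(\bar b^2\min\{\sigma,\sqrt\sigma,\sqrt d\}\big).
\]

\paragraph{Step 3: Cost of Algorithm B.}
In one execution of step 2, a relevant action $j$ of the group fires with probability at least $1-e^{-\beta(\alpha)}\ge\beta(\alpha)/2$. Condition on the times at which it fires. Each other record is a firing of an irrelevant action of the group with probability at most $2G\alpha/M$. By Markov's inequality, there are at most $s'$ such firings with probability at least $1/2$. Hence $j$ gets a slot with probability at least $\beta(\alpha)/4$.

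For a row $\theta$ we have $V\sim(1+\|\theta\|^2)\chi^2_n$, so each test errs with probability at most $Ce^{-\lambda}$. There are $O(M^2\log M)$ tests. The algorithm therefore succeeds with probability at least $0.9$. Since $\alpha\ge c\min\{\sigma,1\}/\Lambda$, concavity gives $\beta(\alpha)\ge c\beta(\sigma)/\Lambda$. The log length needed is at most $C\Lambda^3M/(\bar b^4\beta(\sigma))$.

\paragraph{Step 4: Finite precision.}
Run the algorithm with the smaller bound, so that $\log T=O(\Lambda)$. With probability at least $0.99$, all $\|z_t\|$ and $|\varepsilon_t|$ are at most $200Td$. Accept at once any action with $|r_t|>200Td$, and round all other summands to multiples of $(2Td)^{-C}$. Each accumulator then fits in a word. On the events used above, every test clears its threshold by a margin of at least one, so rounding changes no decision.
\hfill$\square$

\subsection{Theorem 2: The exact exponent at fixed signal strength}

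Let $\kl(\kappa\|q)=\kappa\log\frac\kappa q+(1-\kappa)\log\frac{1-\kappa}{1-q}$, and define
\[
q(\kappa)=1-\frac{(1-\kappa)^2}{\kappa b^2},\qquad
\kappa_0=1+\frac{b^2}2-b\sqrt{1+\frac{b^2}4},\qquad \kappa_1=\frac1{1+b^2}.
\]
For $\kappa\in(0,1)$, we have $0<q(\kappa)<\kappa$ exactly when $\kappa_0<\kappa<\kappa_1$.

\begin{theorem}[Exact exponent]\label{thm:exp}
Fix $b>0$, $\gamma\in[0,1)$ and $\Delta\in[0,\infty]$. Let $M\to\infty$ under all the hypotheses of Theorem~\ref{thm:main}, with $ps=M^{\gamma+o(1)}$, $d\le M^{O(1)}$ and $d/\log M\to\Delta$. Then $T^\star=M^{1+E+o(1)}$, where
\begin{equation}\label{eq:E}
E=\min_{\kappa_0<\kappa\le\kappa_1}\Big\{(1-\gamma)\kappa+\frac\Delta2\,\kl\big(\kappa\,\|\,q(\kappa)\big)\Big\}\qquad\text{if }0<\Delta<\infty .
\end{equation}
If $\Delta=0$ then $E=(1-\gamma)\kappa_0$, and if $\Delta=\infty$ then $E=(1-\gamma)\kappa_1$.
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:exp}}

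Since $\beta(\sigma)\ge\sigma$, Theorem~\ref{thm:main} gives $T^\star=M^{1+o(1)}/\beta(\sigma)$. Put $\bar\gamma=1-\gamma$, so that $\sigma=M^{-\bar\gamma+o(1)}$. Steps 1--3 assume $0<\Delta<\infty$.

\paragraph{Step 1: A variational formula.}
Write $r=\rho\sqrt{\log M}$, $\|z\|^2=v\log M$ and $\ip\theta z=bg\sqrt{\log M}$, and let $u=v-g^2>0$. With $J(v)=\frac12(v-\Delta-\Delta\log\frac v\Delta)$, define
\[
J_0=\tfrac12\rho^2+J(v),\qquad J_1=\tfrac12g^2+J(u)+\tfrac12(\rho-bg)^2 .
\]
The pair $(\rho,v)$ determines $\bar L$. Let $f_0$ and $f_1$ be its densities under a zero row and a row of norm $b$. The Gaussian and chi-square density formulas, with Stirling's formula and Laplace's method in $g$, give
\[
f_0=M^{-J_0+o(1)},\qquad f_1=M^{-\min_gJ_1+o(1)}
\]
uniformly on compact subsets of $\R\times(0,\infty)$. By \eqref{eq:lm}, $f_1$ has mass at most $M^{-2}$ outside a large compact set $\mathcal K$. Every level-$\sigma$ test therefore has power at most
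\[
M^{-2}+\int_{\mathcal K\cap\{f_0\le\sigma\}}f_1+\sigma\sup_{\mathcal K\cap\{f_0>\sigma\}}f_1/f_0 .
\]
Conversely, the test equal to $\min\{1,\sigma/f_0\}$ on any small ball, and zero elsewhere, has level at most $\sigma$. Hence $\beta(\sigma)=M^{-E'+o(1)}$ with
\[
E'=\min_{\rho,v,g}\ \max\{J_1,\ J_1+\bar\gamma-J_0\}.
\]
The minimum exists because $J_1$ has compact sublevel sets. Taking $v=\Delta$, $\rho=\sqrt{2\bar\gamma}$ and small $g>0$ shows that $E'<\bar\gamma$.

\paragraph{Step 2: $E'\ge E$.}
At a minimizer of a maximum of two smooth functions, some convex combination of the active gradients vanishes. So there is $\kappa\in[0,1]$ with $\nabla J_1=\kappa\nabla J_0$ and $E'=J_1+\kappa(\bar\gamma-J_0)$. The gradient equations read
\[
(1-\kappa)\rho=bg,\qquad 1-\Delta/u=\kappa(1-\Delta/v),\qquad g\Delta/u=\kappa b\rho .
\]
If $g=0$, then $J_1=J_0$ and $E'\ge\bar\gamma$, which is false. Thus $g\ne0$, and so $0<\kappa<1$. Solving, with $q=q(\kappa)$,
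\begin{equation}\label{eq:curve}
u=\Delta\frac{1-q}{1-\kappa},\qquad v=\frac{\kappa u}q,\qquad g^2=v-u,\qquad\rho=\frac{bg}{1-\kappa}.
\end{equation}
The condition $0<u<v$ forces $\kappa_0<\kappa<\kappa_1$. At this point both $(1-\kappa)(v-\Delta)$ and $\kappa(1-\kappa)\rho^2$ equal $\Delta(\kappa-q)/q$. The non-logarithmic part of $J_1-\kappa J_0$ is half their difference, so
\begin{equation}\label{eq:stat}
J_1-\kappa J_0=\frac\Delta2\Big(\kappa\log\frac vu+(1-\kappa)\log\frac\Delta u\Big)=\frac\Delta2\kl(\kappa\|q).
\end{equation}
This gives $E'\ge E$.

\paragraph{Step 3: $E'\le E$.}
The objective in \eqref{eq:E} tends to infinity at $\kappa_0$ and has derivative $\bar\gamma>0$ at $\kappa_1$. Its minimizer $\kappa^*$ is therefore interior. Formula \eqref{eq:curve}, with $g>0$, defines a smooth curve of stationary points of $J_1-\kappa J_0$. Differentiating \eqref{eq:stat} along it gives
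\[
-J_0=\frac\Delta2\,\frac{\mathrm d}{\mathrm d\kappa}\kl(\kappa\|q(\kappa)).
\]
At $\kappa^*$ this says $J_0=\bar\gamma$, and then \eqref{eq:stat} says $J_1=E$.

\paragraph{Step 4: The endpoints.}
The power $\beta$ is nonincreasing in $d$, since one may append independent Gaussian coordinates to $z$ and rotate at random. Also, \eqref{eq:E} tends to $\bar\gamma\kappa_0$ as $\Delta\to0$ and to $\bar\gamma\kappa_1$ as $\Delta\to\infty$. It remains to show, for every $d$, that
\[
\sigma^{\kappa_1+o(1)}\le\beta(\sigma)\le\sigma^{\kappa_0-o(1)}.
\]
The first bound follows by thresholding $|r|$, whose variance under the alternative is $1/\kappa_1$. For the second, fix $\theta$. The covariance of $(\ip\theta z/b,r)$ has eigenvalues $\kappa_0$ and $1/\kappa_0$. The likelihood ratio thus has a finite moment of order $1/(1-\kappa)$, independent of $d$, for every $0<\kappa<\kappa_0$. H\"older's inequality gives $\beta(\sigma)=O(\sigma^\kappa)$.
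\hfill$\square$

\section{Necessity Results and Lower Bounds}\label{sec:lower}

We prove three lower bounds. They share a reduction based on the rectangle property and the direct-sum argument of information complexity \cite{bjks,bgmnw}. In each proof, the null law is the \emph{first} argument of the divergence. As a result, we only need to know how memory is allocated under the null. Assumptions~\ref{as:log}--\ref{as:sparse} hold throughout, and $s,p\ge1$ are arbitrary.

\subsection{Reduction to segments}

Fix an $(s,p)$-algorithm that succeeds with $T$ records. Give rows $1,\dots,k-1$ the value $be_1$, and call the other actions \emph{candidates}. There are more than $M/2$ candidates, hence at least three. Under $\PP_0$ all candidate rows vanish. Under $\PP_{j,\theta}$, candidate $j$ has row $\theta$ instead. Write $\PP_{j,\nu}$ for the mixture over $\theta\sim\nu$, and $\avg_j$ for the average over candidates. Unmarked expectations and all mutual informations refer to $\PP_0$.

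Cut the log into $R=\lceil T/T_0\rceil$ consecutive segments of length at most $T_0\le M$. Let $\Omega$ consist of the seed and the entire action sequence. Let $\Pi$ list the memory states at the ends of all segments in all passes. Divergences below are between laws of $(\Omega,\Pi)$ unless stated otherwise.

The \emph{cell} $X_{ij}$ consists of the $N_{ij}$ records of candidate $j$ in segment $i$. With sums over the cell, put
\[
V_{ij}=\sum r_t^2,\qquad x_{ij}=\sum r_tz_t,\qquad B_{ij}(\theta)=\sum\ip\theta{z_t}^2,\qquad
L_{ij}(\theta)=e^{\ip\theta{x_{ij}}-B_{ij}(\theta)/2},
\]
and
\[
\ell_{ij}(\theta)=\E[L_{ij}(\theta)\mid\Omega,\Pi],\qquad \mu_{ij}=\E[x_{ij}\mid\Omega,\Pi],\qquad I_{ij}=I(X_{ij};\Pi\mid\Omega).
\]
For a nonempty cell, $y_{ij}=x_{ij}/\sqrt{V_{ij}}$ is standard Gaussian given $\Omega$ and the candidates' rewards. Since $\E e^{V_{ij}/4}=\E2^{N_{ij}/2}\le2$,
\begin{equation}\label{eq:tail}
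\PP_0(V_{ij}>x)\le2e^{-x/4},\qquad\E(V_{ij}-x)_+\le8e^{-x/4}.
\end{equation}
The same bounds hold for $B_{ij}(\theta)/\|\theta\|^2$.

\begin{lemma}\label{lem:rect}
Under $\PP_0$, the segments are independent given $(\Omega,\Pi)$. The likelihood ratio of $(\Omega,\Pi)$ under $\PP_{j,\theta}$ against $\PP_0$ is $\prod_i\ell_{ij}(\theta)$. For every $i$,
\[
\avg_jI_{ij}\le2\sigma,\qquad \avg_j\E\|\mu_{ij}\|^2\le C\Lambda\min\{\sigma,d\}.
\]
\end{lemma}

\begin{proof}
Fix $\Omega$. The event $\Pi=\pi$ says that every segment, in every pass, maps the entry state prescribed by $\pi$ to the exit state prescribed by $\pi$. This is a product event across segments, so conditioning on it preserves their independence. The conditional expectation of $\prod_iL_{ij}(\theta)$ therefore factorizes.

Let $X_i$ be the data of segment $i$. Given $\Omega$ and the other segments, $\Pi$ is determined by the $p$ exit states of segment $i$. Hence $I(X_i;\Pi\mid\Omega)\le ps$. The cells are independent given $\Omega$, so $\sum_jI_{ij}\le ps$.

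Let $\mathcal G$ consist of $\Omega$ and the candidates' rewards in segment $i$. Given $\mathcal G$, the vectors $y_{ij}$ are independent standard Gaussians, and $I((y_{ij})_j;\Pi\mid\mathcal G)\le ps$ by the chain rule. A law with mean $y$ has divergence at least $\|y\|^2/2$ from the standard Gaussian. So $\hat y_{ij}=\E[y_{ij}\mid\mathcal G,\Pi]$, taken as zero for empty cells, satisfies $\sum_j\E\|\hat y_{ij}\|^2\le2ps$. By Jensen's inequality and \eqref{eq:tail},
\[
\E\|\mu_{ij}\|^2\le\E\big[V_{ij}\|\hat y_{ij}\|^2\big]\le x\,\E\|\hat y_{ij}\|^2+8de^{-x/4}.
\]
Take $x=4\log(Md)$ and use $\sigma\ge1/M$. Finally, $\E\|\mu_{ij}\|^2\le\E\|x_{ij}\|^2\le d$.
\end{proof}

\begin{lemma}\label{lem:test}
If $\nu(\|\theta\|<b)\le0.05$, then $\avg_j\mathrm{TV}(\PP_0,\PP_{j,\nu})\ge1/4$. Consequently $T\ge M/4$ and $R\le5T/T_0$. For $\theta$ uniform on the sphere of radius $b$,
\begin{equation}\label{eq:need}
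\sum_i\avg_j\E_\theta\E\big[\ell_{ij}(\theta)-1-\log\ell_{ij}(\theta)\big]\ge1/8 .
\end{equation}
\end{lemma}

\begin{proof}
The events $\widehat S=\{1,\dots,k-1,j\}$ are disjoint, so their average $\PP_0$-probability is at most $1/3$. Under $\PP_{j,\nu}$, the $j$th event has probability at least $0.95\cdot2/3$. This proves the first claim.

The total variation is at most the probability that action $j$ occurs, which is at most $T/M$. This proves the second. The left side of \eqref{eq:need} equals $\avg_j\E_\theta\KL(\PP_0\|\PP_{j,\theta})$ by Lemma~\ref{lem:rect}. Convexity and Pinsker's inequality finish the proof.
\end{proof}

\subsection{One record controls the cost of screening}

\begin{theorem}[Single-record lower bound]\label{thm:rare}
If $\sigma\le1$ and $b^2\le\log M$, then
\[
T^\star\ge\frac{cM}{\beta(\sigma)\,\big((1+b^2)\log M\big)^{3/2}} .
\]
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:rare}}

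Let $H^2=12(1+b^2)\log M$, so that $1\le H\le2M$, and take $T_0=\lceil M/H\rceil$. Fix a cell and drop its indices. Let $\theta$ be uniform on the sphere of radius $b$.

\paragraph{Step 1: Passing to Hellinger distance.}
Considering $\ell\ge1/e$ and $\ell<1/e$ separately gives
\[
\ell-1-\log\ell\le CH^2(\sqrt\ell-1)^2+(-\log\ell-H^2)_+ .
\]
The last term is convex in $\ell$, so replacing $\ell$ by $L$ can only increase its mean. Since $-\log L\le V+B$, \eqref{eq:tail} bounds that mean by $8(1+b^2)M^{-3}\le H^2M^{-3}$.

\paragraph{Step 2: The algorithm defines a test of small level.}
Set
\[
\phi=\frac12\sum_\pi\Big(\sqrt{\PP_0(\Pi=\pi\mid\Omega,X_{ij})}-\sqrt{\PP_0(\Pi=\pi\mid\Omega)}\Big)^2\in[0,1].
\]
This function of $(\Omega,X_{ij})$ does not depend on $\theta$, and it vanishes on empty cells. Squared Hellinger distance is at most relative entropy, so $\E\phi\le I_{ij}$. Moreover,
\[
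\ell(\theta)\,\PP_0(\Pi=\pi\mid\Omega)=\E\big[L(\theta)\,\PP_0(\Pi=\pi\mid\Omega,X_{ij})\mid\Omega\big],
\]
where $\ell$ is evaluated at $\pi$. Convexity of squared Hellinger distance gives
\[
\E(\sqrt{\ell(\theta)}-1)^2\le2\,\E[L(\theta)\phi].
\]

\paragraph{Step 3: A cell is little better than one record.}
Put $\tau=\beta(\sigma)/\sigma$. For a single null record, monotonicity and concavity of $\beta$ give
\begin{equation}\label{eq:np}
\E(\bar L-\tau)_+=\sup_{0\le\alpha\le1}\{\beta(\alpha)-\tau\alpha\}\le\beta(\sigma).
\end{equation}
In a nonempty cell, Cauchy--Schwarz gives $B(\theta)\ge\ip\theta y^2$. Hence
\[
\E_\theta L(\theta)\le\bar L(y,\sqrt V).
\]
Given $N\ge1$, the variable $\sqrt V$ has the $\chi_N$ law and is independent of $y$. Its density relative to the $\chi_1$ law is $\rho^{N-1}/\E|\varepsilon_1|^{N-1}$, which is at most $2H^N$ for $\rho\le H$.

Under $\PP_{j,\theta}$, the variable $V/(1+b^2)$ has the null law of $V$. So $\E[L(\theta)\one\{V>H^2\}]\le2M^{-3}$ by \eqref{eq:tail}. On $\{V\le H^2\}$, use $\phi\bar L\le\tau\phi+(\bar L-\tau)_+$ and \eqref{eq:np}. Together these give
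\[
\E_\theta\E[L(\theta)\phi]\le2M^{-3}+\tau I_{ij}+2\beta(\sigma)\,\E H^N .
\]
Our choice of segment length gives $\E H^N\le e^{HT_0/M}\le e^3$.

\paragraph{Step 4: Summation.}
We have $\avg_j\tau I_{ij}\le2\beta(\sigma)$ and $\beta(\sigma)\ge1/M$. Each segment therefore contributes at most $CH^2\beta(\sigma)$ to \eqref{eq:need}. Since $R\le5TH/M$, it follows that $T\ge cM/(H^3\beta(\sigma))$.
\hfill$\square$

\subsection{Weak signals and small memory}

\begin{theorem}[Product lower bound]\label{thm:weak}
There is a universal $b_0\in(0,1)$ such that, if $b\le b_0/\log M$, then
\[
T^\star\ge\frac{cM}{\Lambda^4\,\sigma\,(b^2/d+b^4)} .
\]
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:weak}}

Take $T_0=M$ and $K=32\log(M/b)$. Choose $b_0$ so that $b\le1/5$ and $bK\le1/8$. Fix a cell and a vector $\theta$ of norm $b$.

\paragraph{Step 1: Truncation.}
Let $\mathcal E=\{V\le K,\ B\le b^2K\}$. By \eqref{eq:tail},
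\[
\PP_0(\mathcal E^c)^{1/2}\le2(b/M)^4\le2b^4\sigma .
\]
Write $L=1+\ip\theta x+Q$. On $\mathcal E$ we have $|\ip\theta x|\le bK$, so $L\ge3/4$ and $|Q|\le Cb^2K^2$. Gaussian integration gives
\[
\E[L^a\mid\Omega]=\big(1-(a^2-a)b^2\big)^{-N/2}\le2^{N/2}\qquad(a=-2,4).
\]
Hence $\E\ell^{-2}\le\E L^{-2}\le2$ and $\E Q^4\le C$.

If $\ell<1/2$, then $\PP_0(\mathcal E^c\mid\Omega,\Pi)>1/3$. So $\PP_0(\ell<1/2)\le3\PP_0(\mathcal E^c)$. Using $\ell-1-\log\ell\le(\ell-1)^2/\ell$ and Cauchy--Schwarz,
\[
\E[\ell-1-\log\ell]\le2\,\E(\ell-1)^2+Cb^4\sigma .
\]

\paragraph{Step 2: The linear term and the remainder.}
We have $\ell-1=\ip\theta\mu+\E[Q\mid\Omega,\Pi]$ and $\E[Q\mid\Omega]=0$. Split $Q$ into $Q\one_{\mathcal E}$ and $Q\one_{\mathcal E^c}$, and center each given $\Omega$. Apply Pinsker's inequality to the first part, comparing the laws of the cell given $(\Omega,\Pi)$ and given $\Omega$. Apply Cauchy--Schwarz to the second. This gives
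\[
\E\big(\E[Q\mid\Omega,\Pi]\big)^2\le Cb^4K^4I_{ij}+Cb^4\sigma .
\]

\paragraph{Step 3: Summation.}
For uniform $\theta$, $\E_\theta\ip\theta\mu^2=b^2\|\mu\|^2/d$. By Lemma~\ref{lem:rect}, each segment contributes at most $C\sigma(\Lambda b^2/d+\Lambda^4b^4)$ to \eqref{eq:need}. Now use $R\le5T/M$.
\hfill$\square$

\subsection{Beyond one bit per action}

The preceding proofs in effect reveal $\theta$ to the final decision rule. That loses too much when $\sigma>1$. We now keep $\theta$ hidden and bound the mixture likelihood from below by shifting the prior toward the retained score $\sum_i\mu_{ij}$. The leading terms then cancel exactly.

\begin{theorem}[Square-root lower bound]\label{thm:sqrt}
For all $b>0$,
\[
T^\star\ge cM\min\left\{\frac1{b^4},\ \frac{d}{b^2\sqrt{\Lambda\min\{\sigma,d\}}}\right\}.
\]
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:sqrt}}

Take $T_0=M$ and $\nu=\mathcal N(0,\delta^2I_d)$ with $\delta=40b/\sqrt d$. The Chernoff bound gives $\nu(\|\theta\|<b)\le(e/1600)^{d/2}<0.05$.

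In Steps 1--4, fix a candidate $j$, drop its index, and condition on $\Omega$. Define
\[
n=\sum_iN_i,\qquad\eta=b^4\sum_iN_i^3,\qquad F=\sum_i\E\|\mu_i\|^2 .
\]
We show that if $\eta\le c_0$, a small universal constant, then the conditional laws of $\Pi$ satisfy
\begin{equation}\label{eq:key}
\KL(\PP_0\|\PP_{j,\nu})\le3n\delta^4F+C\eta+0.003 .
\end{equation}
Empty cells contribute nothing and are omitted.

\paragraph{Step 1: Shifting the prior.}
Let $\mu=\sum_i\mu_i$ and $v=\delta^2\mu$. For $i\ne i'$, independence given $\Pi$ implies $\E\ip{\mu_i}{\mu_{i'}}=\E\ip{x_i}{x_{i'}}=0$. Therefore
\begin{equation}\label{eq:orth}
\E\|\mu\|^2=F,\qquad(\E\|v\|^8)^{1/8}\le C\delta^2\sqrt{nd},
\end{equation}
where the second bound is Jensen's inequality applied to $\sum_ix_i$.

Independently, draw $w$ from $\nu$ conditioned on $\|w\|\le800b$. This event has $\nu$-probability at least $399/400$. The law of $w$ is symmetric, and $\E_w ww^\top\preceq\delta^2I_d$. In the mixture, substitute $\theta=v+w$, restrict to that ball, and apply Jensen's inequality:
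\begin{equation}\label{eq:var}
\log\int\prod_i\ell_i(\theta)\,\mathrm d\nu(\theta)\ge-0.003-\frac{\delta^2\|\mu\|^2}2+\E_w\sum_i\log\ell_i(v+w).
\end{equation}

\paragraph{Step 2: The unshifted terms.}
Fix $w$ and let $h_i=b\sqrt{N_i}\le c_0^{1/4}$. Write $\OO(h)$ for a variable whose $L^a$ norms are at most $C_ah$, uniformly in $w$. Only finitely many orders $a$ are needed, and we take $c_0$ small enough for all of them.

Put $A=\ip w{x_i}$ and $B=B_i(w)$. Then $B\sim\|w\|^2\chi^2_{N_i}$, and $A\sim\mathcal N(0,B)$ given the states. Hence $A=\OO(h_i)$, $B=\OO(h_i^2)$ and $e^{|A|+B}=\OO(1)$. Expand $L_i(\pm w)=e^{-B/2}(\cosh A\pm\sinh A)$ and condition on $\Pi$:
\[
\ell_i(\pm w)=1+e_i\pm o_i,\qquad e_i=\OO(h_i^2),\qquad o_i=\ip w{\mu_i}+\OO(h_i^3).
\]
Here $\E e_i=0$, because likelihood ratios have mean one. Also $1/\ell_i(\pm w)=\OO(1)$ by Jensen's inequality.

Apply $\log U\ge(U-1)-(U-1)^2/U$ to
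\[
U=\ell_i(w)\ell_i(-w)=1+2e_i+e_i^2-o_i^2 .
\]
This gives $\E\log U\ge-\E\ip w{\mu_i}^2-Ch_i^4$. By the symmetry of $w$,
\begin{equation}\label{eq:unshift}
\E\,\E_w\sum_i\log\ell_i(w)\ge-\tfrac12\delta^2F-C\eta .
\end{equation}

\paragraph{Step 3: The gain from the shift.}
Let $D_i=L_i(w)/\ell_i(w)$. It is positive, has conditional mean one given $\Pi$, and satisfies
\[
D_i=1+\ip w{x_i-\mu_i}+\OO(h_i^2).
\]
In particular, $D_i-1=\OO(h_i)$ and $\E_wD_i-1=\OO(h_i^2)$.

For each record $t$ of action $j$, put $\zeta_t=\ip v{z_t}$. Since $v$ is a function of $\Pi$, Jensen's inequality under the conditional law weighted by $D_i$ gives
\[
\log\frac{\ell_i(v+w)}{\ell_i(w)}\ge\E\Big[D_i\sum_{t\text{ in cell }i}\big(\zeta_t(r_t-\ip w{z_t})-\tfrac12\zeta_t^2\big)\,\Big|\,\Pi\Big].
\]
After averaging over $w$, the weighted summand becomes $\zeta_tr_t-\frac12\zeta_t^2+\zeta_t\xi_t$, where
\[
\xi_t=(\E_wD_i-1)(r_t-\tfrac12\zeta_t)-\E_w\big[(D_i-1)\ip w{z_t}\big].
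\]
By \eqref{eq:orth} and H\"older's inequality, $(\E\zeta_t^4)^{1/4}\le C\delta^2d\sqrt n\le C\sqrt\eta$. Since also $\ip w{z_t}=\OO(b)$ and $b\le h_i$, we get $\E\xi_t^2\le Ch_i^4$. Thus $\sum_t\E\xi_t^2\le C\eta$.

The main term is $\E\sum_t\zeta_tr_t=\E\ip v\mu=\delta^2F$. Using $\zeta_t\xi_t\ge-\frac12(\zeta_t^2+\xi_t^2)$, we conclude that
\begin{equation}\label{eq:gain}
\E\,\E_w\sum_i\log\frac{\ell_i(v+w)}{\ell_i(w)}\ge\delta^2F-\E\sum_t\zeta_t^2-C\eta .
\end{equation}

\paragraph{Step 4: Cancellation.}
Take expectations in \eqref{eq:var} and insert \eqref{eq:unshift} and \eqref{eq:gain}. The three multiples of $\delta^2F$ sum to zero, leaving
\[
\KL(\PP_0\|\PP_{j,\nu})\le\E\sum_t\zeta_t^2+C\eta+0.003 .
\]
Let $Z$ be the $n\times d$ matrix of states of action $j$, and let $Y=(\|Z\|_{\rm op}-\sqrt n-\sqrt d)_+$. Then $\E Y^4\le C$ by \eqref{eq:op}. The bound $\sum_t\zeta_t^2\le\|Z\|_{\rm op}^2\|v\|^2$ holds however $v$ depends on $Z$. With \eqref{eq:orth} and Cauchy--Schwarz, it gives
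\[
\E\sum_t\zeta_t^2\le3\,\E\big[(n+d+Y^2)\|v\|^2\big]\le3n\delta^4F+C\delta^4nd^2\le3n\delta^4F+C\eta .
\]
This proves \eqref{eq:key}.

\paragraph{Step 5: Averaging over actions.}
Draw $\Omega$ and a uniform candidate $j$. The binomial counts satisfy $\E n\le R$ and $\E\eta\le5b^4R$. Lemma~\ref{lem:rect} gives $\E F\le CR\Lambda\min\{\sigma,d\}$. With probability at least $0.97$, each of $n,\eta,F$ is at most $100$ times its bound.

Suppose that $R$ is at most a small constant times the minimum in the theorem. On the event above, $\eta\le c_0$ and the right side of \eqref{eq:key} is at most $0.02$. Pinsker's inequality then gives $\avg_j\mathrm{TV}(\PP_0,\PP_{j,\nu})\le0.1+0.03$, contradicting Lemma~\ref{lem:test}. Since $R\le5T/M$, the theorem follows.
\hfill$\square$

\subsection{Implications}

\subsubsection*{Proof of the lower bound in Theorem~\ref{thm:main}}

Suppose first that $\sigma\ge1$, so $\beta(\sigma)=1$. For $b\le1$, use Theorem~\ref{thm:sqrt}. For $b>1$, we have $\Phi\le M\le4T^\star$. When $\sigma<1$ there are three cases.
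\begin{itemize}
\item If $b\le b_0/\log M$, Theorem~\ref{thm:weak} and $\beta(\sigma)\ge\sigma$ give $T^\star\ge c\Phi/\Lambda^4$.
\item If $b_0/\log M<b\le\sqrt{\log M}$, then $\bar b^{-4}((1+b^2)\log M)^{3/2}\le C\Lambda^6$. Theorem~\ref{thm:rare} gives $T^\star\ge c\Phi/\Lambda^6$.
\item If $b>\sqrt{\log M}$, the test $|r|\ge\sqrt{2\log(2M)}$ has level at most $1/M\le\sigma$ and power at least $c$. Hence $\Phi\le CM\le CT^\star$.\hfill$\square$
\end{itemize}

For weak signals the rate has a simple form. Suppose that $b\le\min\{d^{-1/2},b_0/\log M\}$, $p\le M$ and $s\ge C_0k\Lambda$. Theorems~\ref{thm:main}, \ref{thm:weak} and~\ref{thm:sqrt} then give $T^\star$ up to powers of $\Lambda$:
\begin{center}
\begin{tabular}{lccc}
\toprule
Budget & $ps\le M$ & $M\le ps\le Md$ & $ps\ge Md$\\
\midrule
$T^\star$ & $\dfrac{M^2d}{b^2\,ps}$ & $\dfrac{M^{3/2}d}{b^2\sqrt{ps}}$ & $\dfrac{M\sqrt d}{b^2}$\\
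\bottomrule
\end{tabular}
\end{center}

\section{Implications for Agentic Systems and Broader Discussion}

\subsection{What the theory says about pruning}

\paragraph{Why screening changes the guarantee.}
Fix $b$ and $\epsilon\in(0,1)$, and let $d=M^{o(1)}$. The coverage required in \cite{maj} is reached after $M^{1+o(1)}$ uniformly logged records. Any implementation with $ps\le M^{1-\epsilon}$ needs at least $M^{1+\epsilon\kappa_0-o(1)}$ records. This applies equally to greedy methods and convex relaxations.

\paragraph{Why unusual records matter.}
Testing the actions in fixed batches takes about $M^2/(ps)$ records when $b$ is fixed and $ps\le M$. Triggered screening does polynomially better when $ps\le M^{1-\epsilon}$, because a relevant action produces extreme records more often. When $d\gg\log M$, triggering on the reward alone gives the optimal exponent. When $d=O(\log M)$, the norm of the state improves the exponent further.

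\paragraph{What sparsity saves.}
The rate $\Phi$ does not involve $k$. Sparsity lowers the memory needed to write down the answer. Beyond that, it changes the sample size by at most logarithmic factors.

\subsection{Limitations}

The exponents depend on Gaussian tails and on the known noise variance, and other distributions may give different ones. The lower bounds concern interleaved logs. They do not apply to a log sorted by action or to an agent that chooses its calls, since either allows one action to be tested at a time. We have not optimized the powers of $\Lambda$.

\section{Conclusion}

For uniformly logged Gaussian data, we determined the memory--sample tradeoff of sparse action discovery up to logarithmic factors, provided that $k\le M/2$, $p\le M$ and the memory holds a constant number of words per relevant action. One of two simple procedures is always near-optimal. At fixed signal strength, the cost is governed by the power of a test on a single record, and this yields an explicit exponent. For sufficiently weak signals, sketching the greedy scores is near-optimal, and the best sample size requires a budget $ps$ of about $Md$.

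\end{document}
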